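\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{From Random Hyperplanes to Exact Recovery\\ in Robust Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion center collecting linear measurements from many sensors must allow for some of them reporting arbitrary data. Kekatos and Giannakis proved that, with Gaussian sensing matrices and a large enough majority of reliable sensors, minimizing the sum of the residual norms returns the unknown vector except with exponentially small probability. Their proof rests on Gordon's comparison inequality and on the Gaussian concentration theorem, as does the shorter route via escape through a mesh. A self-contained proof invoking neither is given here. The range of the sensing matrix is viewed as an intersection of random hyperplanes, and each hyperplane is shown to shrink a certain exponential moment by a fixed factor. The factor is found by integrating the slope of a convex function of one variable. The theorem follows with the same threshold and the same condition on the measurements per sensor, with a larger exponent, and without its asymptotic error term.
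\end{abstract}

\section{Introduction}
Sensors fail, are obstructed, or observe the wrong scene, and the agent fusing their readings is seldom told which ones. When each reliable sensor supplies a system of linear equations in a common unknown, the residual at the true vector vanishes on all reliable blocks. Kekatos and Giannakis \cite{KG11} exploited this block sparsity by minimizing the sum of the per-sensor residual norms. Their main result \cite[Th.~2]{KG11} gives an explicit fraction of reliable sensors above which this convex program is exact for Gaussian matrices, along with an explicit failure exponent.

The difficulty is to show that a random subspace misses a \emph{non-convex} cone, without losing any constant factor. Following the methodology of \cite{RXH11}, the proof in \cite{KG11} introduces a min-max function of the sensing matrix. Its mean is bounded through a three-index comparison inequality of Gordon \cite{Go88}, extended to compact index sets. Its Lipschitz constant is then estimated, and Gaussian concentration is applied. The shortest alternative known to us is that of Stojnic \cite{St09}, who reached the same threshold for block-sparse signals by combining a Gaussian width estimate with Gordon's escape through a mesh theorem; see also \cite{RV08}, \cite{CRPW12}, and \cite[Sec.~13.4]{BSS26} for a recent account. That theorem is itself derived from comparison and concentration. Arguments based on a dual certificate \cite{CR13} or on convex descent cones \cite{ALMT14}, \cite{FM14} concern a signal or corruption fixed independently of the matrix. They do not cover unreliable data that depend on the matrix, which \cite[Th.~2]{KG11} allows.

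The first contribution of this note is an inequality for the intersection of an arbitrary compact set of unit vectors with one random hyperplane (Subsection~\ref{subsec:cut}). Its proof consists of the fundamental theorem of calculus and a change of variables, and it takes the place of both Gaussian theorems. The second contribution is the resulting proof of \cite[Th.~2]{KG11}, in a stronger and non-asymptotic form (Subsection~\ref{subsec:bound}). Two standard facts are also needed. They are proved in the Appendix, so that no cited result enters the argument.

\emph{Notation:} Vectors and matrices are set in boldface, $\|\cdot\|$ is the Euclidean norm, $\mb c^\perp:=\{\mb v:\mb v^T\mb c=0\}$, and $[x]_+:=\max\{x,0\}$. A random vector or matrix is called standard Gaussian if its entries are independent $\mathcal N(0,1)$ variables.

\section{Preliminaries and Problem Statement}
Sensor $i\in\{1,\ldots,k\}$ supplies $\mb b_i\in\mathbb R^m$ and $\mb A_i\in\mathbb R^{m\times n}$. Stacking these gives $\mb b\in\mathbb R^N$ and $\mb A\in\mathbb R^{N\times n}$, where $N:=km$. Every $\mb v\in\mathbb R^N$ is split likewise into blocks $\mb v_1,\ldots,\mb v_k\in\mathbb R^m$. The robust sensing problem, called $(P_0)$ in \cite{KG11}, asks for an $\mb x$ satisfying as many of the subsystems $\mb b_i=\mb A_i\mb x$ as possible. Its convex relaxation is
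\begin{equation}\tag{$P_1$}\label{eq:P1}
\boxed{\ \min_{\mb x}\ \sum_{i=1}^k\|\mb b_i-\mb A_i\mb x\|.\ }
\end{equation}

For an integer $s$ with $k/2<s\le k$, call $\mb A$ \emph{$s$-exact} if, for every $\mb b$, any $\mb x_0$ satisfying $s$ of the subsystems is the unique minimizer of \eqref{eq:P1}. This applies in particular to a minimizer of $(P_0)$ satisfying $s$ subsystems, however the other $k-s$ data vectors were produced. The goal is to bound the probability that a Gaussian $\mb A$ is not $s$-exact in terms of
\[
\beta:=\frac sk,\qquad \gamma:=\frac nN,\qquad \delta:=2\beta-1,\qquad \rho:=\frac{\delta}{\sqrt\gamma},\qquad c_0:=\frac{(\rho-1)^2}{2}.
\]
The threshold condition $\beta>(\sqrt\gamma+1)/2$ of \cite{KG11} is the same as $\rho>1$.

\section{Identifiability}

\subsection{Range Space Conditions}
Given $\cS\subseteq\{1,\ldots,k\}$ with $|\cS|=s$, let $\epsilon_i:=1$ for $i\in\cS$ and $\epsilon_i:=-1$ otherwise, so that $\sum_i\epsilon_i=k\delta$. The directions that can defeat \eqref{eq:P1} form the compact set
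\[
\T_\cS:=\Big\{\mb v\in\mathbb R^N:\ \|\mb v\|=1,\ \sum_{i=1}^k\epsilon_i\|\mb v_i\|\le0\Big\}.
\]
The following is the sufficiency part of \cite[Th.~1]{KG11}; see also \cite{SPH09}.

\begin{lemma}[Range space conditions]\label{le:range}
If $\range(\mb A)\cap\T_\cS=\emptyset$ for every $\cS$ with $|\cS|=s$, then $\mb A$ is $s$-exact.
\end{lemma}

It is a consequence of the triangle inequality, as detailed in the Appendix.

\subsection{One Hyperplane at a Time}\label{subsec:cut}
Fix $\sigma\in(0,1)$ and let $\lambda:=1-\sigma^2$. With $\mb g\in\mathbb R^N$ standard Gaussian, the size of a compact set $\T$ of unit vectors will be measured by
\[
W(\T):=\E\Big[\max_{\mb v\in\T}e^{\lambda(\mb v^T\mb g)^2/2}\Big]
\]
where a maximum over the empty set is zero. A single point has $W=1/\sigma$, and every nonempty $\T$ has $1\le W(\T)\le\sigma^{-N}$. The unit sphere of a $d$-dimensional subspace has $W=\sigma^{-d}$, so losing one dimension multiplies $W$ by $\sigma$. The next lemma shows that a random hyperplane achieves this reduction for every set.\footnote{By compactness, the maximum over $\T\cap\mb c_1^\perp\cap\cdots\cap\mb c_j^\perp$ is upper semicontinuous in $(\mb g,\mb c_1,\ldots,\mb c_j)$, so the expectations below are well defined.}

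\begin{lemma}[Random sections]\label{le:cut}
Let $\T\subset\mathbb R^N$ be a compact set of unit vectors. If $\mb c\in\mathbb R^N$ is standard Gaussian, then
\begin{equation}\label{eq:cut}
\E\big[W(\T\cap\mb c^\perp)\big]\le\sigma W(\T).
\end{equation}
Consequently, if $\mb A\in\mathbb R^{N\times n}$ is standard Gaussian and $n\le N$, then
\begin{equation}\label{eq:escape}
\Pr\big(\range(\mb A)\cap\T\ne\emptyset\big)\le\sigma^{N-n}W(\T).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Assume $\T\ne\emptyset$, take $\mb g$ independent of $\mb c$, and define
\[
h(\mb y):=\max_{\mb v\in\T}|\mb v^T\mb y|,\qquad \psi(t):=e^{\lambda h(\mb g+t\mb c)^2/2}.
\]
Any $\mb v\in\T\cap\mb c^\perp$ has $\mb v^T\mb g=\mb v^T(\mb g+t\mb c)$ for all real $t$. Hence \eqref{eq:cut} will follow from the identity
\begin{equation}\label{eq:identity}
\E\big[\inf_t\psi(t)\big]=\sigma W(\T).
\end{equation}
Since $\psi$ is convex, its drop from $t=0$ to the infimum is
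\[
\psi(0)-\inf_t\psi(t)=\int_0^\infty[-\psi'(t)]_+\,dt+\int_{-\infty}^0[\psi'(t)]_+\,dt.
\]
Replacing $\mb c$ by $-\mb c$ exchanges the two integrals, and therefore
\begin{equation}\label{eq:drop}
W(\T)-\E\big[\inf_t\psi(t)\big]=2\int_0^\infty\E[-\psi'(t)]_+\,dt.
\end{equation}

To find the law of the slope, fix $t>0$ and put $\tau:=\sqrt{1+t^2}$. The vectors
\begin{equation}\label{eq:rotate}
\mb y:=(\mb g+t\mb c)/\tau,\qquad\mb z:=(t\mb g-\mb c)/\tau
\end{equation}
are independent and standard Gaussian, and $\tau\mb c=t\mb y-\mb z$. The convex function $h$ is almost surely differentiable at $\mb y$. If $\mb w\in\T\cup(-\T)$ attains $h(\mb y)=\mb w^T\mb y$, then $h(\cdot)-\mb w^T(\cdot)$ is minimized at $\mb y$, so $\nabla h(\mb y)$ is the \emph{unit} vector $\mb w$. Thus $\xi:=\mb w^T\mb z$ is $\mathcal N(0,1)$ conditionally on $\mb y$, and so it is independent of $H:=h(\mb y)$. By homogeneity, $h(\tau\mb y)=\tau H$ and $\nabla h(\tau\mb y)=\mb w$. The chain rule now gives
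\[
-\psi'(t)=-\lambda\tau H\,(\mb w^T\mb c)\,e^{\lambda\tau^2H^2/2}
=\lambda\,e^{\lambda H^2/2}\,(\xi-tH)\,e^{\lambda(tH)^2/2}\,H.
\]

The law of $(H,\xi)$ does not depend on $t$, so a single such pair can be used for all $t$ in \eqref{eq:drop}. Moreover, $H>0$ almost surely and $\E[e^{\lambda H^2/2}]=W(\T)$. Tonelli's theorem and the substitution $u=tH$ yield
\[
W(\T)-\E\big[\inf_t\psi(t)\big]=\kappa\,W(\T),\qquad
\kappa:=2\lambda\int_0^\infty\E[\xi-u]_+\,e^{\lambda u^2/2}\,du.
\]
The constant $\kappa$ is the same for every $\T$. For a single point, $W=1/\sigma$ and $\inf_t\psi(t)=1$ almost surely, which forces $\kappa=1-\sigma$. This proves \eqref{eq:identity}, and with it \eqref{eq:cut}.

Finally, let $\mb c_1,\ldots,\mb c_{N-n}$ be independent copies of $\mb c$, and let $\mathcal V:=\bigcap_j\mb c_j^\perp$. The subspaces $\mathcal V$ and $\range(\mb A)$ have the same law, because both are almost surely $n$-dimensional and both laws are invariant under orthogonal maps. Applying \eqref{eq:cut} to each hyperplane, conditionally on the preceding ones, gives $\E[W(\T\cap\mathcal V)]\le\sigma^{N-n}W(\T)$. As $W\ge1$ on nonempty sets, \eqref{eq:escape} follows.
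\end{IEEEproof}

\subsection{Probability Bound}\label{subsec:bound}
It remains to estimate $W(\T_\cS)$, which can be done sensor by sensor. The last assertion of the next theorem is \cite[Th.~2]{KG11}, with the $o_n(n)$ term removed from the exponent.

\begin{theorem}\label{th:main}
Let $\mb A\in\mathbb R^{km\times n}$ be standard Gaussian, and suppose that $\beta>(\sqrt\gamma+1)/2$. Then
\begin{equation}\label{eq:main}
\Pr(\mb A\text{ is not $s$-exact})\le(e/\beta)^s\,e^{-c_\star n},\qquad
c_\star:=\frac{\rho^2-1}{2}-\log\rho>c_0.
\end{equation}
In particular, if $\alpha\in(0,1)$ and
\begin{equation}\label{eq:m}
m\ge\frac{\beta\log(e/\beta)}{(1-\alpha)c_0\gamma}
\end{equation}
then, with probability exceeding $1-e^{-\alpha c_0n}$, every minimizer $\mb x_0$ of $(P_0)$ that satisfies $s$ subsystems is the unique minimizer of \eqref{eq:P1}, simultaneously for all $\mb b$.
\end{theorem}

\begin{IEEEproof}
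The hypothesis gives $\rho>1$ and $n<N$. Take $\sigma:=1/\rho$, fix $\cS$ with $|\cS|=s$, and write $r_i:=\|\mb g_i\|$. For any $a\ge0$ and $\mb v\in\T_\cS$, the definition of $\T_\cS$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:lagrange}
|\mb v^T\mb g|\le\sum_i r_i\|\mb v_i\|\le\sum_i(r_i-\sigma a\epsilon_i)\|\mb v_i\|
\le\Big(\sum_i(r_i-\sigma a\epsilon_i)^2\Big)^{1/2}.
\end{equation}
The $r_i$ are independent, with a common mean $\mu$. One integration by parts shows that $\mu^2\ge m-1$ and $\E[e^{tr_i}]\le e^{t\mu+t^2/2}$ for all real $t$ (cf. Lemma~\ref{le:chi} in the Appendix). Therefore,
\begin{align*}
W(\T_\cS)\le\prod_i\E\big[e^{\lambda(r_i-\sigma a\epsilon_i)^2/2}\big]
&\overset{(a)}{=}\prod_i\sigma^{-m}e^{\lambda\sigma^2a^2/2}\,\E\big[e^{-\lambda a\epsilon_ir_i}\big]\\
&\overset{(b)}{\le}\sigma^{-N}e^{\lambda k(a^2-2a\delta\mu)/2}.
\end{align*}
Here $(a)$ is the rescaling $\E[e^{\lambda r_i^2/2}f(\sigma r_i)]=\sigma^{-m}\E[f(r_i)]$ of a Gaussian integral over $\mathbb R^m$. Step $(b)$ uses the bound on $\E[e^{tr_i}]$, together with $\sigma^2+\lambda=1$ and $\sum_i\epsilon_i=k\delta$.

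Choose $a=\delta\mu$, and note that $k\delta^2\mu^2\ge k\delta^2(m-1)=\rho^2n-k\delta^2$. Since $\lambda\rho^2=\rho^2-1$ and $\lambda\delta^2\le\beta^2$, inequality \eqref{eq:escape} yields
\begin{equation}\label{eq:single}
\Pr\big(\range(\mb A)\cap\T_\cS\ne\emptyset\big)\le\rho^n e^{-\lambda k\delta^2\mu^2/2}\le e^{-c_\star n+k\beta^2/2}.
\end{equation}
The number of sets $\cS$ is
\[
\binom ks\le\beta^{-s}(1-\beta)^{-(k-s)}\le(e/\beta)^s\,e^{-k\beta^2/2}
\]
with $0^0:=1$. The first inequality comes from the binomial theorem, and the second from $-(1-\beta)\log(1-\beta)=\beta-\sum_{j\ge2}\frac{\beta^j}{j(j-1)}\le\beta-\beta^2/2$. Summing \eqref{eq:single} over $\cS$ and invoking Lemma~\ref{le:range} proves \eqref{eq:main}, where $c_\star-c_0=\rho-1-\log\rho>0$.

Lastly, \eqref{eq:m} is equivalent to $s\log(e/\beta)\le(1-\alpha)c_0n$, which makes the bound in \eqref{eq:main} strictly smaller than $e^{-\alpha c_0n}$.
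\end{IEEEproof}

\begin{remark}[Range of validity]
The error term in \cite[Th.~2]{KG11} is derived as $n\to\infty$ with $k$ and $\gamma$ fixed. Theorem~\ref{th:main} involves no limit, so it also covers networks in which $m$ is fixed and the number of sensors grows.
\end{remark}

\begin{remark}[Lemma~\ref{le:cut} versus escape through a mesh]
Inequality \eqref{eq:lagrange} is the Lagrange multiplier step by which Gaussian widths are bounded in \cite{St09}; compare the polar cone bound of \cite{CRPW12}. The saving lies in the passage from this step to a probability, which is made there through Gordon's inequality and concentration, and here through Lemma~\ref{le:cut}. Quoting the escape theorem would also not give $c_0$ directly. For fixed $k$, $\beta$ and $\gamma$, inequality \eqref{eq:lagrange} bounds the width of $\T_\cS$ by $\sqrt{N(1-\delta^2)}+O(1)$. The escape bound used in \cite{CRPW12} then has the leading exponent $\frac N2(\sqrt{1-\gamma}-\sqrt{1-\delta^2})^2$. This is smaller than $c_0n=\frac N2(\delta-\sqrt\gamma)^2$ whenever $\gamma+\delta^2<1$.
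\end{remark}

\begin{remark}[Lemma~\ref{le:cut} versus conic integral geometry]
The quantity $W$ is an analogue of the conic Wills functional of McCoy and Tropp \cite[Prop.~4.6 and Rem.~4.7]{MT14}. For a convex cone, the corresponding moment is the generating function of the intrinsic volumes evaluated at $1/\sigma$. The kinematic formula (see \cite{ALMT14}) shifts these volumes by one index under a random hyperplane section, which accounts for the factor $\sigma$. That theory requires convexity, which the cone generated by $\T_\cS$ lacks when $s<k$. Two devices in the proof of Lemma~\ref{le:cut} are also classical. The rotation \eqref{eq:rotate} is the one in the Maurey--Pisier argument \cite{Pi86}, and integrating the joint law of a value and a slope is the idea behind Rice's formula \cite{Ri45}. We are not aware of an earlier statement of \eqref{eq:cut} or \eqref{eq:identity} for arbitrary sets.
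\end{remark}

\section{Conclusions}
The recovery guarantee of \cite{KG11} was derived from one identity: minimizing the exponential of a squared support function along a random line multiplies its mean by a factor that does not depend on the set of unit vectors. Repeating this step once per hyperplane, and bounding one product of scalar expectations, gave the original threshold with a larger exponent and no asymptotic term. Since Lemma~\ref{le:cut} assumes nothing about blocks or convexity, it applies equally to other null space and range space conditions.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{le:range}]
Let $\mb x_0$ satisfy the subsystems indexed by $\cS$, where $|\cS|=s$. Take $\mb x\ne\mb x_0$ and put $\mb v:=\mb A(\mb x_0-\mb x)$. The lemma is understood, and used, only for $\mb A$ of rank $n$, which holds almost surely for a Gaussian matrix with $n\le N$. Hence $\mb v\ne\mb 0$, and the hypothesis gives $\sum_i\epsilon_i\|\mb v_i\|>0$. For every $i$,
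\[
\|\mb b_i-\mb A_i\mb x\|-\|\mb b_i-\mb A_i\mb x_0\|\ge\epsilon_i\|\mb v_i\|.
\]
Indeed, this is an equality for $i\in\cS$, and the triangle inequality otherwise. Summing over $i$ shows that $\mb x$ has a strictly larger cost than $\mb x_0$.
\end{IEEEproof}

\begin{lemma}[Moments of a chi variable]\label{le:chi}
Let $r$ be the norm of a standard Gaussian vector in $\mathbb R^m$, and let $\mu:=\E[r]$. Then $\mu^2\ge m-1$, and $\E[e^{tr}]\le e^{t\mu+t^2/2}$ for all real $t$.
\end{lemma}

\begin{IEEEproof}
Let $L(t):=\log\E[e^{tr}]$. Then $\nu:=L'(t)$ and $L''(t)$ are the mean and variance of the density $p(x)\propto x^{m-1}e^{tx-x^2/2}$ on $(0,\infty)$. This density satisfies $xp=qp-p'$, where $q(x):=t+(m-1)/x$ is nonincreasing. Hence
\[
L''(t)=\int_0^\infty(x-\nu)\,x\,p\,dx=\int_0^\infty(x-\nu)\big(q(x)-q(\nu)\big)p\,dx-\int_0^\infty(x-\nu)\,p'\,dx.
\]
The first integral on the right is nonpositive. Integration by parts shows that the second equals $\nu p(0^+)-1\ge-1$. Thus $L''\le1$, and since $L(0)=0$ and $L'(0)=\mu$, it follows that $L(t)\le t\mu+t^2/2$. Also, $m-\mu^2=L''(0)\le1$.
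\end{IEEEproof}

\end{document}
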